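# Euler schemes with time-varying coefficients for smooth inverse quasi-variational inequalities: the optimal scalar order is $(8/5)^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how far time-varying coefficients can accelerate the forward Euler schemes of the finite-time (FT) and predefined-time (PdT) neurodynamic models for inverse quasi-variational inequality (IQVI) problems. All gains are fixed before the run. The projection residual is assumed to be strongly monotone and Lipschitz, with a Lipschitz derivative near the solution. For scalar problems, gains depending only on a priori bounds give R-order $(8/5)^{1/3}\approx1.1696$ from every initial point in a small annulus around the solution. This order is optimal: for every choice of gains there is a $C^2$ problem on which almost no initial point does better. In the plane, an example shows that these schemes cannot always converge superlinearly. However, with componentwise normalization and one gain per coordinate, an order greater than one is attained in every dimension, from all initial points near the solution outside a set of arbitrarily small measure.

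**Keywords:** inverse quasi-variational inequality; time-varying coefficients; forward Euler method; order of convergence; lower bound

**Mathematics Subject Classification:** 47J20, 65K15, 65H05

## 1. Introduction

Let $\mathbb R^d$ carry the Euclidean inner product and norm. Given $\Gamma:\mathbb R^d\to\mathbb R^d$ and a mapping $\Phi$ with nonempty closed convex values, the IQVI problem asks for $w^*$ such that
$$\Gamma(w^*)\in\Phi(w^*),\qquad \langle w^*,v-\Gamma(w^*)\rangle\ge0\quad\forall v\in\Phi(w^*).\tag{1.1}$$
For any $\eta>0$, its solutions are the zeros of the projection residual
$$\Pi(w)=\Gamma(w)-\mathcal P_{\Phi(w)}(\Gamma(w)-\eta w).$$

Dey and Reich [2] analyzed the flow of $-\Pi$, and Tran and Le [3] rescaled it to obtain finite-time and fixed-time stability. Xie, Khan, Ahmad and Cai [1] added time-varying coefficients. Their Euler schemes (3.18) and (4.13) both have the form
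$$w_{k+1}=w_k-\big(a_k\|\Pi(w_k)\|^{\beta_1-1}+b_k\|\Pi(w_k)\|^{\beta_2-1}\big)\Pi(w_k),\qquad 0<\beta_1<1<\beta_2,\tag{1.2}$$
with no movement when $\Pi(w_k)=0$. The FT scheme has $a_k=h_k\phi(t_k)$ and $b_k=0$. The PdT scheme has $a_k=h_k\mathcal G_p\phi_1(t_k)/\mathcal T_p$ and $b_k=h_k\mathcal G_p\phi_2(t_k)/\mathcal T_p$. In a scalar experiment in [1], changing $\phi$ lowers the largest iteration count from 489 to 271. It is natural to ask what the best coefficients can achieve.

Earlier results suggest a linear rate. The Euler analysis in [3] bounds the error up to a tolerance, and the clipped adaptive schemes in [4] are proved to converge linearly. For the componentwise analogue of (1.2), the Powerball method, Yuan et al. [5] prove a linear rate and ask for one that reflects the finite-time property of the flow. For the unnormalized iteration, predetermined steps can improve the linear rate [6, 7], but by Chebyshev's theorem they cannot give a superlinear rate uniformly over an interval of slopes. Gu [8] obtains doubly exponential convergence on quadratics, with steps computed from the iterates.

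The fractional power changes this picture. The substitution $x=\lambda^{\beta/(1-\beta)}z$ turns the step $x\mapsto x-a\,\mathrm{sgn}(x)|\lambda x|^\beta$ into one that does not contain $\lambda$. Thus the size of the iterate can store the unknown slope.

**Main contributions**

Throughout, $q_*=(8/5)^{1/3}$. The upper bounds concern residuals satisfying Assumption 2.1.

1. For scalar problems, predetermined gains give R-order $q_*$ from all initial points in a small annulus around $w^*$ (Theorem 3.1).
2. No gains in the FT or PdT scheme give a larger order on all scalar $C^2$ problems, even if the bound is required only on a set of initial points of positive measure (Theorem 4.1).
3. A componentwise scheme has R-order greater than one in every dimension, locally and outside a set of initial points of arbitrarily small measure (Theorem 5.1). No symmetry of the Jacobian is needed.

Several ingredients have precedents. Predetermined odd maps that contract an interval of magnitudes near a critical point are used in Newton–Schulz-type iterations [9]. The oscillation of signed-power steps with constant gain is discussed in [10]. Moving a root without changing the values already sampled is a classical way to bound orders of convergence [11]. The coordinates in Section 5 are those of nonlinear elimination [12].

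Section 2 contains the assumptions and two lemmas. Sections 3 and 4 prove the matching scalar bounds, and Section 5 treats higher dimensions. Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

Write $\beta=\beta_1$, $\vartheta=(1-\beta)/\beta$ and $\lceil y\rfloor^\beta=\mathrm{sgn}(y)|y|^\beta$.

**Definition 2.1.** A *schedule* is a sequence of nonnegative gains fixed before the run. Iterates converge with *R-order* $q>1$ if $\|w_k-w^*\|\le C\exp(-cq^k)$ for some $C,c>0$ and all $k$.

**Assumption 2.1.** The residual $\Pi$ is $m$-strongly monotone and $M$-Lipschitz, with zero $w^*$, and there is a matrix $A$ such that
$$\|\Pi(w)-\Pi(v)-A(w-v)\|\le H(\|w-w^*\|+\|v-w^*\|)\|w-v\|\quad\forall w,v.\tag{2.1}$$
The class of such mappings on $\mathbb R^d$ is denoted by $\mathcal C_d(m,M,H)$.

**Remark 2.1.** In [1], $\Gamma$ is $L$-Lipschitz and $\zeta$-strongly monotone, and $\mathcal P_{\Phi(v)}(w)$ is $\mu$-Lipschitz in $v$. The convergence theorems there use
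$$\theta:=\sqrt{L^2+\eta^2-2\eta\zeta}+\mu<\min\{\zeta,\eta\}.\tag{2.2}$$
Then $\Gamma-\Pi$ is $\theta$-Lipschitz, so we may take $m=\zeta-\theta$ and $M=L+\theta$. Condition (2.1) is an additional requirement. It holds for some $H$ whenever $\Pi$ has a Lipschitz derivative near $w^*$.

Until Section 4, and again in Section 5, unspecified constants depend only on $\beta,d,m,M,H$. For a slope $\lambda\in[m,M^2/m]$, put $\kappa=\lambda^{\beta/(1-\beta)}$, so that $(\lambda\kappa)^\beta=\kappa$. A number $x$ has *reference* $r>0$ and *relative error* $e$ if $|x|=\kappa r(1+e)$. References are known to the designer, while $\kappa$ is not.

**Lemma 2.1.** *Let $x$ have reference $r$ and relative error $e$. Let $|e|,|\xi|\le1/2$, let $0\ne\sigma<1$, and put*
$$x^+=x-(1-\sigma)r^{1-\beta}(1+\xi)\lceil\lambda x\rfloor^\beta+u.$$
*The relative error $e^+$ of $x^+$ for the reference $r^+=|\sigma|r$ satisfies the following bounds.*

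1. *Descent: if $0<\sigma\le1/2$ and $u=0$, then $|e^+|\le C(|e|+|\xi|)/\sigma$.*
2. *Focusing: if $\sigma=-\vartheta$ and $u=0$, then $|e^+|\le C(e^2+|\xi|)$.*
3. *Lift: if $\sigma\le-1$, then $|e^+|\le C(|e|+|\xi|+|u|/r^+)$.*

*Proof.* We have $x^+-u=\mathrm{sgn}(x)\kappa r\,[1+e-(1-\sigma)(1+\xi)(1+e)^\beta]$. The bracket equals
$$\sigma+(1-\beta+\beta\sigma)e+(1-\sigma)O(e^2+|\xi|).$$
Divide by $|\sigma|$, and note that $1-\beta+\beta\sigma=0$ for $\sigma=-\vartheta$. ∎

The next lemma produces a small relative error in the first place. It describes $z=|x|/(\kappa r)$ under the constant gain $2r^{1-\beta}$.

**Lemma 2.2.** *There are $\xi_0,s,C>0$, depending only on $\beta$, with the following property. Let $0<\delta\le z_0\le1/2$ and*
$$z_{k+1}=|2(1+\xi_k)z_k^\beta-z_k|,\qquad |\xi_k|\le\xi,\quad 0<\xi\le\xi_0.$$
*Then $\min\{\delta,s\}\le z_k\le2$ for all $k$, and $|z_k-1|\le C\xi$ for $k\ge N(\beta,\delta,\xi)$.*

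*Proof.* Put $F(z)=2z^\beta-z$. For $z>0$,
$$F(z)-1=(z-1)(2Q(z)-1),\qquad Q(z)=\frac{z^\beta-1}{z-1}\in(0,1),\quad Q(1)=\beta.$$
Hence we can choose $s\in(0,1/2]$ with $F\le2-2s$ on $[0,1/2]$. On $I=[s,2-s]$ we have $|F(z)-1|\le\gamma|z-1|$ for some $\gamma<1$. The perturbation changes $F$ by at most $4\xi$, so $I$ is invariant when $\xi_0$ is small.

For $z_k<s$ we have $z_{k+1}\le2-s$ and $z_{k+1}/z_k\ge2^{2-\beta}(1-\xi_0)-1$, which exceeds $1$ for small $\xi_0$. So the sequence enters $I$ in a bounded number of steps. Thereafter $|z_{k+1}-1|\le\gamma|z_k-1|+4\xi$. ∎

## 3. Superlinear convergence for scalar problems

**Theorem 3.1.** *Given $\beta_1,\beta_2,m,M,H$, there is $\bar r>0$ such that for every $\delta\in(0,\bar r)$ there are a schedule for (1.2) and constants $C,c>0$ with*
$$|w_k-w^*|\le C\exp(-cq_*^k)\qquad(k\ge0)$$
*for every $\Pi\in\mathcal C_1(m,M,H)$ and every $w_0$ with $\delta\le|w_0-w^*|\le\bar r$. All $a_k$ are positive, and the $b_k$ may be taken all zero or all positive.*

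*Proof.* Put $x=w-w^*$ and $\lambda=\Pi'(w^*)$. At a step with reference $r$, take $b_k=0$ or $b_k=ra_k$. If $r$ is small and $|x|\le2\kappa r$, then (2.1) shows that the step is
$$x^+=x-a_k(1+\xi)\lceil\lambda x\rfloor^\beta,\qquad \xi=O(r).$$

Fix a small $r_0$, and choose $\bar r$ with $\bar r\le\kappa r_0/2$ for all admissible $\lambda$. Start with the constant gain $2r_0^{1-\beta}$. By Lemma 2.2, after a number of steps that is uniform over the class, $|e|\le C_0r_0$.

Now suppose that $|e|\le Kr$, where $K\ge1$ and $r$ is small in terms of $K$. Perform one descent with $\sigma=Kr^{3/5}$, followed by two focusing steps. The new reference is
$$r'=\vartheta^2Kr^{8/5}.$$
By Lemma 2.1, the three relative errors are bounded successively by
$$Cr^{2/5},\qquad C(r^{4/5}+Kr^{8/5})\le 2Cr^{4/5},\qquad C(r^{8/5}+Kr^{8/5})\le C_1r',$$
where $C_1$ does not depend on $K$.

Choose $K=\max\{1,C_0,C_1\}$, and then choose $r_0$ small enough. The condition $|e|\le Kr$ is then restored after every cycle. Each cycle has three steps and raises $(\vartheta^2K)^{5/3}r<1$ to the power $8/5$. Since $|x|=O(r)$ throughout the cycle, the theorem follows. ∎

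**Remark 3.1.** A cycle with one descent and $\ell-1$ focusing steps gives the exponent $2^\ell/(2^{\ell-1}+1)$ in the same way. Its $\ell$-th root is largest at $\ell=3$. The next section shows that no other arrangement of steps is better.

## 4. Optimality of the order

### 4.1. A random family of problems

Fix $0<m<M$ and $H>0$. Let $\chi$ be the even $C^2$ function that equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$, and is a quintic polynomial on $[1/2,1]$. Let $g$ be uniform on a short compact interval in $(1/M,1/m)$. Let $\tau_1,\tau_2,\ldots$ be uniform on $[0,1]$, with all these variables independent. Define
$$G(y)=gy+\sum_{i\ge1}c_i\tau_i\chi(2^iy),\qquad c_i=c_0\,4^{-i}/i.\tag{4.1}$$

On the shell $2^{-i-1}\le|y|\le2^{-i}$, only the $i$-th summand is nonconstant. Hence $G\in C^2$, $G'(y)=g+O(c_0\min\{|y|,1\})$ and $G''=O(c_0)$.

Take $\Gamma=G^{-1}$ and $\Phi\equiv\{0\}$. Then $\Pi=\Gamma$ and $w^*=G(0)$. For small $c_0$, all these problems lie in $\mathcal C_1(m,M,H)$. If the interval for $g$ is also short enough, they satisfy (2.2) with $\eta=\zeta$ and small $\mu$.

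**Theorem 4.1.** *Fix $\beta_1,\beta_2$ and any schedule for (1.2). For almost every problem (4.1) and almost every $w_0\in\mathbb R$, the following statements hold.*

1. *$w_k\ne w^*$ for every $k$.*
2. *If $\limsup_k|w_k-w^*|^{1/k}<1$, then*
$$\limsup_{k\to\infty}\Big(\log\frac1{|w_k-w^*|}\Big)^{1/k}\le q_*.$$

*In particular, the iterates do not converge with any R-order $q>q_*$.*

By Fubini's theorem it suffices to fix $w_0$. Put
$$y_k=\Pi(w_k),\qquad \psi_k(y)=a_k\lceil y\rfloor^{\beta_1}+b_k\lceil y\rfloor^{\beta_2},\qquad R_k=\max_{j\le k}\log_2\frac1{|y_j|}.$$
The scheme and its multipliers are
$$G(y_{k+1})=G(y_k)-\psi_k(y_k),\qquad \omega_k=1-\psi_k'(y_k)/G'(y_k).\tag{4.2}$$
If $R_k\le i$, then $\chi(2^iy_j)=0$ for all $j\le k$. Consequently, the event $R_k\le i$ does not depend on $\tau_i$, and on this event neither do $y_0,\ldots,y_k$ and $w_{k+1}$.

We use one external result, which follows from Wilkie's theorem [13] and uniform finiteness in o-minimal structures [14, Chapter 3]:

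> If a family of subsets of $\mathbb R$ is defined by one first-order formula in $(\mathbb R,+,\cdot,<,\exp)$ with real parameters, then the number of connected components is bounded independently of the parameters.

Write $\partial_i=\partial/\partial\tau_i$, and set
$$\alpha=\frac{\beta_2-1}{\beta_2-\beta_1},\qquad \gamma_1=\alpha^\alpha(1-\alpha)^{1-\alpha},\qquad\gamma_2=\gamma_1\beta_1^{-\alpha}\beta_2^{\alpha-1}.$$

**Lemma 4.1.** *Almost surely, the following statements hold.*

1. *All $y_k$ are nonzero. For large $n$ and $k\le n^2$, $R_k\le n$ implies $R_{k+1}\le3n$.*
2. *For each $J$ and all large $n$, let $k\le n^2$, $n\le i\le n^2$ and $k\le j\le k+J$. Suppose that $R_k\le n$ and $2^{-n^2}\le|y_l|\le1$ for $k\le l\le j$. Then each $F\in\{y_j,\omega_j\}$ with $|F|\le1$ satisfies*
$$|\partial_iF|\le2^{\sqrt n}\big(|F|+2^{-n^2}\big).$$
3. *For large $k$, $|a_k^\alpha b_k^{1-\alpha}-\gamma_lg|\ge k^{-2}$ for $l=1,2$.*

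*Proof.* (1) Condition on all variables except $\tau_n$. On the event $R_k\le n$, the point $w_{k+1}$ is fixed, while $w^*$ is affine in $\tau_n$ with slope $c_n$. So the probability that $R_k\le n$ and $|y_{k+1}|<2^{-3n}$ is $O(n2^{-n})$. Sum over $k\le n^2$ and apply the Borel–Cantelli lemma. Since $y_0\ne0$ almost surely, induction shows that every $R_k$ is finite.

(2) Condition on all variables except $\tau_i$; then $y_k$ is fixed. The set $2^{-n^2}\le|y|\le1$ is a union of $2n^2$ intervals. On each of them $G$ is a polynomial of degree at most five, with coefficients affine in $\tau_i$. There are at most $(2n^2)^{J+1}$ ways to assign $y_k,\ldots,y_j$ to these intervals.

For a fixed assignment, the graph of $\tau_i\mapsto F$ is defined through (4.2) by a formula depending only on $j-k$. Its parameters are $y_k$, the gains, the exponents, the endpoints and the polynomial coefficients. The quoted result applies to the domain where $|F|\le1$, and to its subsets where $\partial_iF$ is positive or negative. So, apart from finitely many points and the set where $\partial_iF=0$, this domain consists of $O_J(1)$ intervals on which $F$ is monotone.

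On each such interval, $\operatorname{arsinh}(2^{n^2}F)$ varies by $O(n^2)$. Summing over intervals and assignments gives
$$\int\frac{|\partial_iF|}{\sqrt{F^2+2^{-2n^2}}}\,d\tau_i\le n^{O_J(1)},$$
where the integral is over the set on which the hypotheses hold. By Markov's inequality, the failure probability, summed over $i,j,k$, is at most $n^{O_J(1)}2^{-\sqrt n}$. This is summable in $n$.

(3) The failure probability is $O(k^{-2})$. ∎

### 4.2. Passing to exponents

Fix an outcome for which Lemma 4.1 holds and the convergence is at least linear. For some $c>0$ and all large $k$, we then have $|y_k|\le2^{-ck}$ and $R_k\ge ck$.

Fix $J$, take any sequence of indices $k\to\infty$, and put $n=\lceil R_k\rceil$. From now on, $y_j,\omega_j,\psi_j$ stand for $y_{k+j},\omega_{k+j},\psi_{k+j}$, where $0\le j\le J$. For a quantity $z$ depending on $k$, let
$$\nu(z)=\lim n^{-1}\log_2(1/|z|).$$
We pass to a subsequence on which the finitely many limits needed below exist, with the value $+\infty$ allowed. The *levels* $X_j=\nu(y_j)$ lie in $[0,3^J]$ by Lemma 4.1(1), and $X_0\le1$.

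Step $j$ is a *descent* if $X_{j+1}>X_j$, a *lift* if $X_{j+1}<X_j$, and *flat* otherwise. For $\rho\ge1$ define
$$s_0(\rho)=0,\qquad s_{j+1}(\rho)=\omega_js_j(\rho)+\mathbf 1_{X_j>\rho}-\mathbf 1_{X_{j+1}>\rho},\tag{4.3}$$
$$B_j(\rho)=2\rho+\nu(s_j(\rho)),\qquad B_j=\min_{\rho\ge1}B_j(\rho).$$
Each $s_j$ is a right-continuous step function of $\rho$ with jumps only at levels. So the minimum exists, possibly with value $+\infty$.

**Lemma 4.2.** *For all $\rho\ge1$ and $j\le J$, we have $X_j\le B_j(\rho)$. Moreover, for $j<J$:*

1. *for a lift, $\nu(\omega_j)=X_{j+1}-X_j$;*
2. *for a descent, $\nu(\omega_j)=0$;*
3. *for a flat step, $0\le\nu(\omega_j)\le B_j(\rho)-X_j$.*

*Proof.* By right-continuity, we may assume that $\rho>1$ is not a level. Put $i=\lceil\rho n\rceil$. For large $k$, the function $\chi(2^i\cdot)$ is constant near $y_j$, with value $\mathbf 1_{X_j>\rho}$. Differentiating (4.2) shows that $G'(y_j)\partial_iy_j/c_i$ satisfies (4.3). Hence $B_j(\rho)=\nu(\partial_iy_j)$, and Lemma 4.1(2) gives $X_j\le B_j(\rho)$.

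Let $u_1=a_{k+j}|y_j|^{\beta_1-1}$ and $u_2=b_{k+j}|y_j|^{\beta_2-1}$. Then $u_1^\alpha u_2^{1-\alpha}=a_{k+j}^\alpha b_{k+j}^{1-\alpha}$, and
$$(g+O(y_{j+1}))\frac{y_{j+1}}{y_j}=g+O(y_j)-u_1-u_2,\qquad G'(y_j)\omega_j=g+O(y_j)-\beta_1u_1-\beta_2u_2.$$
For a lift, $u_1+u_2\to\infty$, and these identities give (1). For the other steps they give $\nu(\omega_j)\ge0$.

Call a quantity *negligible* if it is $O(2^{-c'k})$ for some $c'>0$. This covers the $y_j$ and every $z$ with $\nu(z)>0$.

Suppose that a descent has $\nu(\omega_j)>0$. Then $u_1+u_2-g$ and $\beta_1u_1+\beta_2u_2-g$ are negligible. So $(u_1,u_2)$ differs negligibly from $g(\alpha,1-\alpha)$, which contradicts Lemma 4.1(3) for $\gamma_1$. This proves (2).

In (3) we may assume that $\nu(\omega_j)>0$. Then $\beta_1u_1+\beta_2u_2-g$ is negligible, and $u_1,u_2$ are bounded. Since
$$y_j\psi_j''(y_j)=(\beta_1-1)\beta_1u_1+(\beta_2-1)\beta_2u_2,$$
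the pair $(\beta_1u_1,\beta_2u_2)$ equals $g(\alpha,1-\alpha)+O(|y_j\psi_j''(y_j)|)$ up to a negligible term. Lemma 4.1(3) for $\gamma_2$ therefore gives $|y_j\psi_j''(y_j)|\ge c''k^{-2}$ for some $c''>0$. Also,
$$\partial_i\omega_j=\Big(-\frac{y_j\psi_j''(y_j)}{G'(y_j)}+O(y_j)\Big)\frac{\partial_iy_j}{y_j}.$$
Thus $\nu(\partial_i\omega_j)=B_j(\rho)-X_j$, and Lemma 4.1(2) gives (3). ∎

### 4.3. Growth of the records

Put $Y_j=\min\{X_j,X_{j+1}\}$. Step $j$ *crosses* $\rho$ if $Y_j\le\rho<\max\{X_j,X_{j+1}\}$. Recurrence (4.3) gives two rules.

- **(R1)** If step $j$ does not cross $\rho$, or if $\nu(\omega_js_j(\rho))<0$, then $\nu(s_{j+1}(\rho))=\nu(\omega_js_j(\rho))$.
- **(R2)** If step $j$ crosses $\rho$ and $\nu(s_{j+1}(\rho))>\min\{0,\nu(\omega_js_j(\rho))\}$, then $\nu(\omega_js_j(\rho))=0$.

Call $t\ge1$ a *record* if $X_t>r^-:=\max\{1,X_0,\ldots,X_{t-1}\}$. In this case $s_t(r^-)=-1$, so
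$$B_t\le B_t(r^-)=2r^-.\tag{4.4}$$

The difficulty in the next lemma is that a schedule may return to an earlier level in order to cancel the dependence on $\tau_i$. We show that such a return never pays.

**Lemma 4.3.** *Every record $t$ satisfies $X_t\le B_t\le2q_*^{t-1}$.*

*Proof.* Write $q=q_*$. The first record satisfies the bound by (4.4). Let $t$ and $t+\ell$ be consecutive records, and assume the bound up to time $t$.

Divide all levels, valuations and parameters $\rho$ by $2q^{t-1}$, and relabel time $t$ as $0$. Put $r=X_0$, and keep $r^-$ for the preceding maximum. Then
$$r\le B_0\le1,\qquad r^-<r,\qquad r^-\le1/q,\qquad s_0(r^-)=-1.$$
The levels $X_1,\ldots,X_{\ell-1}$ are at most $r$, and step $\ell-1$ is a descent. Suppose, for a contradiction, that $B_\ell>q^\ell$.

By (4.4), $2r>q^\ell$. Since $q^5>2$, we have $\ell\le4$. Put $\Delta=1-r<1-q^\ell/2$. The inequalities $q^\ell\ge2^\ell/(2^{\ell-1}+1)$ and direct evaluation for $\ell\le4$ give
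$$r+2^{\ell-1}\Delta\le q^\ell,\qquad 2^{\ell-1}\Delta<1.\tag{4.5}$$
We also use $1/q<0.855$, and $\Delta<0.065$ when $\ell=4$.

Define
$$p_i=\sum_{h<i}\nu(\omega_h),\qquad E_i=1+p_i-X_i,$$
so that $E_0=\Delta$. By Lemma 4.2, a non-flat step satisfies
$$E_{i+1}\le E_i,\qquad 1+p_{i+1}=Y_i+E_i.\tag{4.6}$$
A flat step satisfies $E_{i+1}\le2E_i$, provided that $B_i\le1+p_i$.

*Step 1: the first cancellation.* If $B_i\le1+p_i$ for all $i\le\ell$, then
$$B_\ell\le Y_{\ell-1}+E_{\ell-1}\le r+2^{\ell-1}\Delta\le q^\ell,$$
a contradiction. So let $j$ be the first step with $B_{j+1}>1+p_{j+1}$, and let $\rho'$ minimize $B_j(\cdot)$.

By (R1) and (R2), step $j$ crosses $\rho'$ and $\nu(\omega_js_j(\rho'))=0$. Hence
$$2\rho'=B_j+\nu(\omega_j)\le1+p_{j+1}=Y_j+E_j\le\rho'+E_j.$$
Let $f$ be the number of flat steps before step $j$, and put $z=2^f\Delta$. Then
$$Y_j\le\rho'\le E_j\le z,\qquad p_{j+1}\le Y_j+z-1\le2z-1.\tag{4.7}$$

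Since $s_j(\rho)=0$ for $\rho\ge r$, we have $Y_j\le\rho'<r$. Choose $h\in\{j,j+1\}$ with $X_h=Y_j$; then $p_h=p_{j+1}$. There is a lift before time $h$. It follows that $f\le\ell-2$ and
$$p_{j+1}\le2^{\ell-1}\Delta-1<0.$$

*Step 2: every step $i\le j$ that crosses $r^-$ has $p_{i+1}<0$.* If none of the steps $i+1,\ldots,j$ is a lift, then $p_{i+1}\le p_{j+1}<0$. Otherwise $i\le\ell-3$, and (4.6) gives $p_{i+1}\le r^-+E_i-1$. For $i=0$, this is less than $r+\Delta-1=0$. For $i=1$ we have $\ell=4$, and it is less than $0.855+0.13-1<0$.

By (R1), $\nu(s_i(r^-))=p_i$ for $i\le j+1$. This identity persists afterwards as long as $p_i<0$.

*Step 3: the remaining steps.* There are three cases.

**Case 1: no flat step follows step $j$.** Then $p_i\le p_{j+1}\le2^{\ell-1}\Delta-1$ for all $i>j$.

**Case 2: flat steps follow step $j$, all at levels at most $z$.** Now $f\le\ell-3$, so $4z\le2^{\ell-1}\Delta<1$. Let $h'$ be the last time with $X_{h'}\le z$. Since $z<1/4<r$, we have $h<h'<\ell$.

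The block already contains a lift before time $h$, a flat step and the final descent. At most one step is left. Therefore all levels between times $h$ and $h'$ are at most $z$, and at most one lift occurs between these times.

Step $h'$ is a descent crossing $z$. No later step is flat or crosses $z$. Since $B_\ell(z)>1>2z$, rule (R1) gives $\nu(s_{h'+1}(z))>0$. By (R2), $\nu(s_{h'}(z))=0$. Applying (R1) backwards gives $\nu(s_h(z))=p_h-p_{h'}$. Lemma 4.2 and (4.7) now yield
$$Y_j\le B_h(z)=2z+p_h-p_{h'},\qquad\text{so}\qquad p_{h'}\le3z-1.$$
A lift between $h$ and $h'$ lowers $p$ by at most $z$, and $p$ does not increase after $h'$. Thus $p_i\le4z-1\le2^{\ell-1}\Delta-1$ for all $i>j$.

In Cases 1 and 2, Step 2 and (4.5) give
$$B_\ell\le2r^-+p_\ell\le2r+2^{\ell-1}\Delta-1\le q^\ell,$$
a contradiction.

**Case 3: a flat step at a level greater than $z$ follows step $j$.** The steps must be lift, descent, flat, descent. So $\ell=4$, $z=\Delta$ and $p_1=p_2\le2\Delta-1<0$. By Step 2 and Lemma 4.2,
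$$\nu(\omega_2)\le B_2(r^-)\le2/q+2\Delta-1.$$
Hence
$$p_3=p_4\le2/q+4\Delta-2<1.71+0.26-2<0.$$
Step 2 now gives $B_4\le2r^-+p_4<2/q<q^4$, again a contradiction. ∎

*Proof of Theorem 4.1.* Statement (1) is Lemma 4.1(1). For (2), suppose that $R_{k+J}>3q_*^JR_k$ for infinitely many $k$. Along these indices, Section 4.2 produces a record of level at least $3q_*^J$, contrary to Lemma 4.3. So $R_{k+J}\le3q_*^JR_k$ for all large $k$, and
$$\limsup_k R_k^{1/k}\le3^{1/J}q_*.$$
Let $J\to\infty$, and use $|w_k-w^*|\ge|y_k|/M$. ∎

## 5. A componentwise scheme in every dimension

In the plane, scheme (1.2) cannot always converge superlinearly (Example 6.3). We therefore use the Powerball normalization [5], with one gain per coordinate:
$$(w_{k+1})_i=(w_k)_i-a_{k,i}\lceil\Pi_i(w_k)\rfloor^\beta,\qquad a_{k,i}\ge0,\quad i=1,\ldots,d.\tag{5.1}$$

**Theorem 5.1.** *Given $\beta,d,m,M,H$, there is $\bar r>0$ with the following property. For every $\delta>0$ there are a schedule for (5.1) and constants $C,c>0$ such that, for every $\Pi\in\mathcal C_d(m,M,H)$,*
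$$\|w_k-w^*\|\le C\exp(-cq_d^k),\qquad q_d=(5/4)^{(18d)^{-d}}>1,$$
*for all $w_0$ in the ball $\|w_0-w^*\|\le\bar r$ outside a set of measure at most $\delta$. The exceptional set may depend on $\Pi$.*

Let $T_iw$ be the point that agrees with $w$ in coordinates $i+1,\ldots,d$ and satisfies $\Pi_1=\cdots=\Pi_i=0$. It exists and is unique by strong monotonicity. In particular, $T_0w=w$ and $T_dw=w^*$. Put
$$x_i=w_i-(T_iw)_i.$$

**Lemma 5.1.** *The number $x_i-w_i$ is an $(M/m)$-Lipschitz function of $(w_{i+1},\ldots,w_d)$, and $\|x\|$ is comparable to $\|w-w^*\|$. There are slopes $\lambda_i\in[m,M^2/m]$ such that*
$$\Pi_i(w)=\lambda_ix_i+O\Big(\|x\||x_i|+\sum_{j<i}|x_j|\Big).\tag{5.2}$$

*Proof.* For $D=T_iw-T_iv$, strong monotonicity gives
$$m\|D\|^2\le\langle\Pi(T_iw)-\Pi(T_iv),D\rangle\le M\|D\|\,\|(w-v)_{>i}\|.$$
This proves the Lipschitz bound, and hence $\|x\|=O(\|w-w^*\|)$.

Since $T_{i-1}T_iw=T_iw$, the vector $D^i=T_{i-1}w-T_iw$ has norm at most $(M/m)|x_i|$. Its $i$-th coordinate is $x_i$, and its later coordinates vanish. Summing over $i$ gives $\|w-w^*\|=O(\|x\|)$. It also gives $\|w-T_{i-1}w\|=O(\sum_{j<i}|x_j|)$.

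Let $A_i$ be the leading $i\times i$ block of $A$. The first $i$ coordinates of $\Pi(T_{i-1}w)-\Pi(T_iw)$ are $(0,\ldots,0,\Pi_i(T_{i-1}w))$. By (2.1),
$$x_i=(A_i^{-1})_{ii}\,\Pi_i(T_{i-1}w)+O(\|x\||x_i|).$$
The block $A_i$ is $m$-strongly monotone and has norm at most $M$, so $m/M^2\le(A_i^{-1})_{ii}\le1/m$. Take $\lambda_i=1/(A_i^{-1})_{ii}$, and use the Lipschitz continuity of $\Pi$. ∎

*Proof of Theorem 5.1.* Write $|x_i|=\kappa_ir_i(1+e_i)$, where $\kappa_i=\lambda_i^{\beta/(1-\beta)}$. Fix a small $\varepsilon>0$ and an integer $P\ge5d+4$, and put $P_i=P+4(d-i)$. All constants below are independent of $P$.

Coordinate $i$ is *ready* if $r_i=\varepsilon^{4i}$ and $|e_i|\le\varepsilon^3$. It is *parked* if $r_i=\varepsilon^{P_i}$ and $|e_i|\le C_2\varepsilon^4$, where $C_2$ is fixed in Step 2. We maintain $x_l=O(\varepsilon^{4l})$ for all $l$.

*Step 1: one move.* Suppose that the coordinates $j<i$ are parked and that $|x_i|\ge c\varepsilon^{P_i}$. An *$i$-move* is one step of (5.1) in which:

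- the coordinates $l>i$ have zero gain;
- coordinate $i$ performs a descent, a focusing step, or a step of Lemma 2.2 with reference $\varepsilon^{4i}$;
- each coordinate $j<i$ performs a lift to the reference $\varepsilon^{4j}$.

By (5.2), $\Pi_j=\lambda_jx_j(1+O(\varepsilon^4))$ for $j\le i$. Thus $\xi=O(\varepsilon^4)$ in every moving coordinate. Each $w_l$ changes by $O(\varepsilon^{4l})$. By Lemma 5.1, the additive term $u$ of Lemma 2.1 is zero for coordinate $i$, and is $O(\varepsilon^{4j+4})$ for $j<i$. After the move, each $j<i$ has relative error $O(\varepsilon^4)$, so it is ready. The numbers $x_l$ with $l>i$ are unchanged.

*Step 2: a recursive routine.* We define a routine $S_i$ that takes the coordinates $1,\ldots,i$ from ready to parked and leaves the others unchanged. Let $S_0$ be empty. For $i\ge1$, repeat the following sequence $P_i-4i$ times:
$$S_{i-1};\quad i\text{-move with a descent, }\sigma=\varepsilon/\vartheta;\quad S_{i-1};\quad i\text{-move with a focusing step}.$$
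Finish with one more call of $S_{i-1}$.

Each repetition multiplies $r_i$ by $\varepsilon$. By Lemma 2.1, it takes an error of at most $\varepsilon^3$ first to $O(\varepsilon^2)$ and then to at most $C_2\varepsilon^4\le\varepsilon^3$. This fixes $C_2$. The hypotheses of Step 1 hold at each move, so $S_i$ works as claimed by induction on $i$.

The length $N_i$ of $S_i$ satisfies
$$N_i+1=\big(2(P_i-4i)+1\big)(N_{i-1}+1).$$
For $P=5d+4$, this gives $N_d+1\le(18d)^d$.

*Step 3: one round.* Suppose that all coordinates are ready. Run $S_d$ with $P=5d+4$. Then, in one step, lift every coordinate $j$ to the reference $\varepsilon^{5j}$. In this step $\xi=O(\varepsilon^4)$ and $u=O(\varepsilon^{5j+5})$, so the resulting errors are $O(\varepsilon^4)\le\varepsilon^{15/4}$.

All coordinates are now ready for the parameter $\varepsilon^{5/4}$. The round has at most $(18d)^d$ steps, during which $\|w-w^*\|=O(\varepsilon^4)$. Repeating rounds gives the order $q_d$.

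*Step 4: initialization.* Fix the first $\varepsilon$. Choose $\bar r$ so that $|x_i(w_0)|\le\kappa_i\varepsilon^{4i}/2$ on the ball, for every problem in the class. Since $x_i-w_i$ does not depend on $w_i$, the part of the ball where $\min_i|x_i|<\delta'$ has measure at most $2d\delta'(2\bar r)^{d-1}$. Choose $\delta'$ so that this is at most $\delta$. For the initialization only, choose $P$ with $\varepsilon^P\le\delta'$.

We make the coordinates ready in increasing order. Suppose that those below $i$ are ready; then $x_i$ still has its initial value. Alternate $S_{i-1}$ with $i$-moves that use the gain $2\varepsilon^{4i(1-\beta)}$ in coordinate $i$. Lemma 2.2 keeps $|x_i|$ between $c\varepsilon^{P_i}$ and $2\kappa_i\varepsilon^{4i}$, so Step 1 applies each time. After a uniformly bounded number of repetitions, $|e_i|=O(\varepsilon^4)$. The coordinates $1,\ldots,i$ are then ready. ∎

**Remark 5.1.** The map $w\mapsto w-\frac{m}{2M^2}\Pi(w)$ is a bi-Lipschitz contraction. If a fixed number of these nominal Euler steps is run first, Theorems 3.1 and 5.1 extend to any given bound on $\|w_0-w^*\|$, again outside a set of arbitrarily small measure.

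## 6. Examples

The first example applies Theorem 3.1. The other two explain the restrictions in the upper bounds.

**Example 6.1.** The scalar experiment in [1] has $\Gamma(w)=3w+2$, $\eta=3$, $\beta=1/2$, and $\Phi(w)$ equal to the interval of radius one centered at $1/(3+|w|)$. Hence
$$\Pi(w)=3w+1-\frac1{3+|w|},\qquad w^*=\frac{4-\sqrt{22}}3.$$
This residual is smooth near $w^*$ and satisfies Assumption 2.1. Here $\vartheta=1$, and one cycle of Theorem 3.1 uses the three gains
$$h_k\phi(t_k)=(1-Kr^{3/5})\sqrt r,\quad 2\sqrt{r'},\quad 2\sqrt{r'},\qquad r'=Kr^{8/5}.$$
From the annulus in that theorem, tolerance $\epsilon$ is reached in $\log\log(1/\epsilon)/\log q_*+O(1)$ iterations.

**Example 6.2.** Some initial points must be excluded. Take $d=1$, $\Gamma(w)=w$ and $\Phi\equiv\{0\}$. Put
$$E=\min_{a,b\in\mathbb R}\ \max_{0\le t\le1}|t-at^{\beta_1}-bt^{\beta_2}|.$$
The three powers are linearly independent, so $E>0$. Each step of (1.2) is odd and continuous. By scaling, it maps $[-r,r]$ onto a symmetric interval of radius at least $Er$. Thus every schedule satisfies
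$$\max_{|w_0|\le\bar r}|w_k|\ge E^k\bar r.$$

**Example 6.3.** The scheme must be changed in the plane. Take $\Phi\equiv\{0\}$ and
$$\Gamma(w)=Aw,\qquad A=\begin{pmatrix}1&-1/2\\1/2&1\end{pmatrix}.$$
Condition (2.2) holds with $\eta=1$ and small $\mu$. Every step of (1.2) has the form $w^+=(I-tA)w$ with $t$ real, and
$$\|w^+\|^2=\big((1-t)^2+t^2/4\big)\|w\|^2\ge\|w\|^2/5.$$
So no gains, even adaptive ones, give superlinear convergence from any $w_0\ne0$. Theorem 5.1 nevertheless applies to this problem.

## 7. Conclusions

For scalar IQVI problems satisfying Assumption 2.1, the best local R-order that predetermined coefficients can guarantee in the FT and PdT Euler schemes is exactly $(8/5)^{1/3}$. It does not depend on $\beta_1$ or $\beta_2$, and the second PdT coefficient does not improve it. With componentwise normalization and gains, local superlinear convergence holds in every dimension, outside an arbitrarily small set of initial points.

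These results assume exact arithmetic, and the order $q_d$ is not claimed to be sharp. The optimal order of (5.1) for $d\ge2$ remains open, as does the optimal scalar order for analytic residuals.

## References

1. Y. Y. Xie, V. K. Khan, M. K. Ahmad, Q. B. Cai, Finite-time and predefined-time neurodynamic approach with time-varying coefficients for solving inverse quasi-variational inequality problems, *AIMS Math.*, **11** (2026), 22658–22687.
2. S. Dey, S. Reich, A dynamical system for solving inverse quasi-variational inequalities, *Optimization*, **73** (2024), 1681–1701.
3. N. V. Tran, T. T. H. Le, Finite-time and fixed-time stable dynamical systems for solving inverse quasi-variational inequality problems, *Optimization*, 2026. arXiv:2503.04590.
4. N. V. Tran, Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems, arXiv:2612.30359.
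5. Y. Yuan, M. Li, J. Liu, C. J. Tomlin, On the Powerball method for optimization, arXiv:1603.07421.
6. D. Young, On Richardson's method for solving linear systems with positive definite matrices, *J. Math. Phys.*, **32** (1953), 243–255.
7. J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule, arXiv:2309.07879.
8. R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800.
9. N. Amsel, D. Persson, C. Musco, R. M. Gower, The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm, arXiv:2505.16932.
10. Y. Lu, D. Fan, S. Zhang, Y. Tian, PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent, arXiv:2605.10335.
11. R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.*, **20** (1973), 327–341.
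12. P. J. Lanzkron, D. J. Rose, J. T. Wilkes, An analysis of approximate nonlinear elimination, *SIAM J. Sci. Comput.*, **17** (1996), 538–559.
13. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.*, **9** (1996), 1051–1094.
14. L. van den Dries, *Tame topology and o-minimal structures*, Cambridge University Press, 1998.
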